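\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{\mathrm{KL}}

\title{Shadow Tomography of Changing Quantum States\\ at the Classical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device emits one copy of an unknown quantum state in each of $T$ rounds, and the state drifts along a path of length $\cP$ in nuclear norm. Before each round, a learner must predict the expectation values of $m$ given observables, and is charged for its largest error. We prove that the minimax total error is $\Theta(T^{2/3}(\cP\log m)^{1/3})$ whenever $1\le\cP\le T/\mathrm{polylog}(m)$. The upper bound holds for arbitrary observables in any dimension, and the learner does not need to know $\cP$. The lower bound already holds for commuting observables. Noncommutativity therefore costs only a constant factor when the state changes, whereas for a fixed state a factor of $\log m$ still separates the best quantum and classical bounds. The main step is to estimate all $m$ differences between two nearby states at the classical sample complexity.
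\end{abstract}

\section{Introduction}

A state of $n$ qubits has exponentially many parameters, but an experimenter usually needs only the expectation values of a known list of observables. Shadow tomography~\cite{Aar18} is the task of estimating $\Tr(O_1\rho),\ldots,\Tr(O_m\rho)$ to within $\epsilon$ from copies of $\rho$, where the $O_j$ are Hermitian with $\|O_j\|\le1$.

For commuting observables the worst-case copy complexity is $\Theta(\log m/\epsilon^2)$. A central question is whether noncommuting observables cost more. After a series of dimension-dependent bounds~\cite{Aar18,BO21,COPW26}, Jeronimo, Huang and Liu~\cite{JHL26} and Grewal et al.~\cite{GPSTW26} showed that $O(\log^2m/\epsilon^2)$ copies suffice in every dimension. The latter paper also describes an obstruction to removing the extra logarithm by its method. The classical rate is known to be achievable when $\epsilon$ is exponentially small in $n$~\cite{CLL24,PSW25}.

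These results assume identical copies, but the output of a real device drifts between calibrations~\cite{Proctor20}. Chen et al.~\cite{CHLLWY24} brought changing states into the online learning model of~\cite{ACHKN18} and proved a dynamic regret bound of $\tilde O(\sqrt{nT\cP})$ for path length $\cP$. Their learner is handed a loss function after every round. In an experiment this feedback has to be obtained by measuring many copies of the current state, and they left open what can be done when different copies evolve differently.

\paragraph{Tracking from single copies.}
We study the case in which no two copies need be equal and there is no other feedback. In round $t$ the learner predicts all $m$ expectation values of $\rho_t$, and then receives one copy of $\rho_t$. Its \emph{tracking loss} is the sum over the rounds of its largest error.

For commuting observables this is a classical problem of learning under drift~\cite{BL97,MM12,BGZ15,MU23}. Averaging the last $w$ samples gives loss $O(w\cP+T\sqrt{\log m/w})$ for $w\le T$, which is $O(T^{2/3}(\cP\log m)^{1/3})$ for the best $w$. For quantum states, tomography and other learning tasks have been studied without the i.i.d.\ assumption~\cite{FKMO24,Zam26}, but we know of no earlier minimax rate for tracking arbitrary observables. Even if the copies in a window were identical, the bounds of~\cite{JHL26,GPSTW26} would give $\log^2m$ in place of $\log m$.

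\paragraph{Contributions.}
We determine the minimax tracking loss up to a constant factor. Table~\ref{tab:main} summarizes the results.
\begin{itemize}[leftmargin=*]
\item \textbf{Optimal tracking.} Any $m$ observables can be tracked with expected loss $O(T^{2/3}(\cP\log m)^{1/3})$ for $1\le\cP\le T/\mathrm{polylog}(m)$. This matches a lower bound for commuting observables. Equivalently, for $\epsilon\le1/\mathrm{polylog}(m)$, the largest drift per round that permits long-run average error $\epsilon$ is $\Theta(\epsilon^3/\log m)$. For the list of all Pauli observables the loss is $\Theta(T^{2/3}(\cP n)^{1/3})$, so the dependence on the number of qubits is also tight.
\item \textbf{Unknown path length.} A single algorithm attains this rate for all $\cP$ in the range.
\item \textbf{Estimating a change.} If $\|\rho-\sigma\|_1=O(\epsilon)$, then $O(\log m/\epsilon^2)+\mathrm{polylog}(m)$ copies of each state suffice to estimate every $\Tr O_j(\rho-\sigma)$ to within $\epsilon$. Neither state needs to be known. This is the main technical result.
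\end{itemize}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\hline
Task & Reference & Expected error\\ \hline\hline
Tracking, known $\cP$ & Theorem~\ref{thm:window} & $O(T^{2/3}(\cP\log m)^{1/3})$\\
Tracking, unknown $\cP$ & Theorem~\ref{thm:adaptive} & $O(T^{2/3}(\cP\log m)^{1/3})$\\
Tracking, commuting observables & Theorem~\ref{thm:lower} & $\Omega(T^{2/3}(\cP\log m)^{1/3})$\\ \hline
Change of size $r$, $O(N)$ copies & Theorem~\ref{thm:change} & $O(\eta r+\log^2(1/\eta)\sqrt{\log m/N})$\\ \hline
\end{tabular}
\caption{The tracking bounds are for $1\le\cP\le T/\mathrm{polylog}(m)$. The last row holds for $\eta\in(0,1/2]$ and $N\ge\mathrm{poly}(\log m,1/\eta)$. No upper bound depends on the dimension.}
\label{tab:main}
\end{table}

We do not settle whether $O(\log m/\epsilon^2)$ copies suffice for one fixed, arbitrary state. As in~\cite{JHL26,GPSTW26}, our measurements act jointly on many copies and come from a minimax argument, so they need not be computationally efficient. The exponent in $\mathrm{polylog}(m)$ is large, and we have not optimized it.

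\section{Preliminaries}

Fix Hermitian operators $O_1,\ldots,O_m$ on $n$ qubits, with $m\ge2$ and $\|O_j\|\le1$, and write $f(\rho)=(\Tr O_j\rho)_{j\le m}$. An adversary fixes states $\rho_1,\ldots,\rho_T$ in advance. In round $t$ the learner outputs $p_t\in[-1,1]^m$ and then receives one copy of $\rho_t$, unentangled with the others. It may store copies and measure them jointly. The tracking loss and the path length are
\[
\Loss_T=\sum_{t=1}^T\|p_t-f(\rho_t)\|_\infty,\qquad \cP=\sum_{t=1}^{T-1}\|\rho_{t+1}-\rho_t\|_1 .
\]
The learner can output a hypothesis state instead, by choosing one whose expectation values are closest to $p_t$. This at most doubles the loss. Thus $\Loss_T$ also controls the dynamic regret of~\cite{CHLLWY24} against the true path, for all Lipschitz losses and all sequences of measurements from the list.

For a set $I$ of rounds, let $F_I$ be the average of $f(\rho_t)$ over $t\in I$. A random set of $N$ rounds, together with its copies, is a \emph{fair sample} for $I$ if the following holds. For all numbers $z_t\in[-1,1]$, the average of $z_t$ over the sample differs from its average over $I$ by more than $u$ with probability at most $2e^{-Nu^2/2}$. By Hoeffding's theorems~\cite{Hoe63}, a uniformly random subset is fair. So is a union of independent uniform subsets of equal size, one from each part of a partition of $I$ into equal parts. A union bound shows that a fair sample $S$ satisfies
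\begin{equation}\label{eq:fair}
\E\|F_S-F_I\|_\infty^2\le 4\log(2m)/N .
\end{equation}

\paragraph{Notations.}
We write $L=\log(2m)$, with natural logarithms, and $O_a=\sum_ja_jO_j$ for $a\in\R^m$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ is the nuclear norm, and $\Id$ is the identity. The letter $C$ denotes an absolute constant that may change between occurrences. For positive definite matrices, $D(A\|B)=\Tr A(\log A-\log B)$. We use the data processing inequality for $D$, its special case $D(A\|B)\ge\Tr A\,\log(\Tr A/\Tr B)$, and Lieb's triple matrix inequality~\cite{Lieb73}: for positive definite $R,S,B$,
\begin{equation}\label{eq:lieb}
\Tr\exp(\log R-\log S+\log B)\le\int_0^\infty\Tr\big[R(S+\zeta)^{-1}B(S+\zeta)^{-1}\big]\,d\zeta .
\end{equation}

\section{Minimizing Tracking Loss}

We first give an algorithm that takes a window length $w$ and matches the guarantee of the classical sliding average. Let $w_{\min}$ be the least power of two that is at least $C_0L^{200}$, where $C_0$ is a sufficiently large absolute constant.

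\begin{theorem}\label{thm:window}
For every integer $w\ge w_{\min}$ and every sequence of states, Algorithm~\ref{alg:window} satisfies
\[
\E\,\Loss_T\le C\big(w(\cP+1)+T\sqrt{L/w}\big).
\]
For $\cP\ge1$, the choice $w=\max\{w_{\min},\lceil(T/\cP)^{2/3}L^{1/3}\rceil\}$ gives $O(T^{2/3}(\cP L)^{1/3}+\cP L^{200})$.
\end{theorem}

The second term is dominated by the first when $\cP\le T/L^{300}$. The algorithm is built from two estimators. The first loses logarithmic factors.

\begin{lemma}\label{lem:crude}
There is a measurement on $N$ systems whose output $\hat g$ satisfies, for every input $\sigma_1\otimes\cdots\otimes\sigma_N$ with average state $\tau=\frac1N\sum_s\sigma_s$,
\[
\E\|\hat g-f(\tau)\|_\infty^2\le C\log^4(2mN)\,L/N .
\]
\end{lemma}

The second estimates a small change, and has the classical dependence on $m$.

\begin{theorem}\label{thm:change}
Let $\eta\in(0,1/2]$, and let $N$ be even with $N\ge\eta^{-16}\log^{90}(2mN)$. There is a measurement on four disjoint samples of $N/2$ copies each with the following property. Suppose that two specified samples are fair for $I$, the other two are fair for $J$, and $\|\rho_s-\rho_t\|_1\le r$ for all $s\in I$ and $t\in J$. Then the output $\hat\Delta$ satisfies
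\[
\E\|\hat\Delta-(F_I-F_J)\|_\infty\le C\Big(\eta r+\log^2(1/\eta)\sqrt{L/N}\Big).
\]
The measurement does not depend on $r$.
\end{theorem}

In particular, if $\|\rho-\sigma\|_1\le\gamma\epsilon$ with $\gamma\ge2$, then $O(\log^4\gamma\cdot\log m/\epsilon^2)+\mathrm{poly}(\gamma L)$ copies determine $f(\rho)-f(\sigma)$ to within $\epsilon$ with probability $2/3$.

We combine the estimators in the manner of multilevel Monte Carlo~\cite{Giles08}. Lemma~\ref{lem:crude} is applied to a long block of rounds, which has enough copies to absorb its logarithms. Theorem~\ref{thm:change} then carries the estimate to shorter and more recent blocks. Put
\[
\Lambda=\log(2mw),\qquad K=\lceil5\log_2\Lambda\rceil,\qquad \eta_k=\frac{2^{-k}}{(k+2)^2},\qquad s_k=\Big\lfloor\frac{w}{16(k+1)^2}\Big\rfloor .
\]
For $0\le k\le K$, cut time into consecutive level-$k$ blocks $I_{k,1},I_{k,2},\ldots$ of length $2^kw$. Call $I_{k,i}$ a \emph{root} if $k=K$ or $i=1$. Otherwise its \emph{parent} is $I_{k+1,\lfloor i/2\rfloor}$, which ends no later than $I_{k,i}$ does.

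In each level-$0$ block, and for each $k\le K$, set aside two groups of $2s_k$ copies and four groups of $s_k$ copies. The groups are disjoint and placed uniformly at random, independently across blocks. They fit because $\sum_k8s_k<w$. Pooling the larger groups gives each level-$k$ block two fair samples of size $2^{k+1}s_k$. Pooling the smaller groups gives each level-$(k+1)$ block four fair samples of the same size, two for each child. No copy is used twice.

\begin{algorithm}[h]
\caption{Tracking with Window $w$}\label{alg:window}
\begin{algorithmic}[1]
\STATE Predict $0$ throughout $I_{0,1}$.
\FOR{$i=1,2,\ldots$}
\FOR{each block $I$ that ends together with $I_{0,i}$, in decreasing order of its level $k$}
\STATE If $I$ is a root, obtain $\hat F_I$ by applying Lemma~\ref{lem:crude} to one of its samples of size $2^{k+1}s_k$.
\STATE If $I$ has parent $J$, apply Theorem~\ref{thm:change} with $\eta=\eta_k$ and set $\hat F_I=\hat F_J+\hat\Delta$.
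\ENDFOR
\STATE Predict $\hat F_{I_{0,i}}$, clipped to $[-1,1]^m$, throughout $I_{0,i+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:crude} and Theorem~\ref{thm:change} are proved in Appendix~\ref{app:change}, and Theorem~\ref{thm:window} in Appendix~\ref{app:window}. The proof of Theorem~\ref{thm:change} has three steps.
\begin{itemize}[leftmargin=*]
\item As in~\cite{HW12,JHL26,GPSTW26}, a minimax argument lets us assume a known prior. We apply the integral form of the pretty good measurement~\cite{BT23} to a random number of copies. For identical copies, it was shown in~\cite{JHL26} that the true and recovered labels are exchangeable and that the bias is $O(\sqrt{L/N})$. We extend this to non-identical copies, and make the bias scale with the standard deviation of the observables.
\item We turn small bias into small uniform error by a sequence of proximal steps. The regularization doubles at each stage, as in recursive regularization~\cite{AZ18,FKT20}. A symmetrization in the style of Stein's exchangeable pairs~\cite{Stein86} shows that a stage adds only the bias of its dual certificate $O_a$. There are about $\log(mN)$ stages, and this is where Lemma~\ref{lem:crude} loses its logarithms.
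\item When the change is small, almost all of the stages are nearly free. In the early stages $O_a$ has small variance. We replace it by an average of $\ell$ random terms, following Maurey~\cite{Pis81}, and split this average in two. One part has small operator norm, so it barely responds to a change of small nuclear norm. The other has variance much smaller than $1/\ell$, which more than pays for the $(2m)^\ell$ possible averages. Only $O(\log(1/\eta))$ stages incur the full bias.
\end{itemize}

\paragraph{Lower bound.}
A standard Fano argument, given in Appendix~\ref{app:other}, shows that the rate is optimal.

\begin{theorem}\label{thm:lower}
Let $O_1,\ldots,O_m$ be distinct non-identity tensor products of $\Id$ and the Pauli matrix $Z$. For $0<\cP\le T/L$, every learner has $\E\,\Loss_T\ge T^{2/3}(\cP L)^{1/3}/24$ on some sequence of path length at most $\cP$.
\end{theorem}

\section{Adapting to an Unknown Path Length}

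Chen et al.~\cite{CHLLWY24} handle an unknown path length by running one expert for each candidate value. Here the experts would have to share the copies, which would cost a factor growing with $T$. We instead run one instance of Algorithm~\ref{alg:window}, and halve its window when its loss is found to be too large. The learner does not observe its loss, so we need the following test.

\begin{lemma}\label{lem:probe}
Let $p\in[-1,1]^m$, and let $N\ge w_{\min}$ be even. There is a measurement on $N$ systems with real output $\xi\le2$ such that, for every product input with average state $\tau$ and $d=\|f(\tau)-p\|_\infty$,
\[
d-C\sqrt{L/N}\le\E\xi\le d,\qquad \E\xi^2\le C(d^2+L/N).
\]
\end{lemma}

This test sees only an average state, so it can miss fast oscillations. We therefore apply it on a random time scale. Group the rounds into consecutive pairs, and use one prediction for both rounds of a pair. The odd copies are used for tracking and the even copies for testing. Write $R_w=T\sqrt{L/w}$, and let $A$ be a sufficiently large absolute constant.

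\begin{algorithm}[h]
\caption{Tracking with Unknown Path Length}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE Let $w$ be the largest power of two not exceeding $\max\{w_{\min},T^{2/3}L^{1/3}\}$.
\STATE Begin an epoch: restart Algorithm~\ref{alg:window} with window $w$ on the odd copies, and set $W_j=0$ for $0\le j\le\log_2(w/w_{\min})$.\label{line:epoch}
\FOR{each completed block of $w$ pairs, on which the prediction was $p$}
\STATE Draw $j$ with probability $\pi_j\propto2^{-j/4}$, and cut the even copies of the block into consecutive pieces of $w'=2^{-j}w$ copies.
\STATE Test $p$ on every piece using Lemma~\ref{lem:probe}, and add $w'$ times the sum of the outputs to $W_j$.
\STATE If $W_j>AR_w$ and $w>w_{\min}$, halve $w$ and go to line~\ref{line:epoch}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
For every $\cP\ge1$ and every sequence of states with path length at most $\cP$, Algorithm~\ref{alg:adaptive} satisfies
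\[
\E\,\Loss_T\le C\big(T^{2/3}(\cP L)^{1/3}+\cP L^{200}\big).
\]
\end{theorem}

Both statements of this section are proved in Appendix~\ref{app:other}.

\section{Conclusions}

A changing quantum state can be tracked from one copy per round at the same minimax rate as a changing probability distribution. This holds in any dimension and without knowledge of the path length. Several questions remain.
\begin{itemize}
\item Do $O(\log m/\epsilon^2)$ copies suffice for a fixed state? Theorem~\ref{thm:change} does not give this, because a change of constant size would require $\eta$ to be of order $\epsilon$.
\item Does the rate persist for $\cP$ up to $T/\log m$, or against an adversary who reacts to the predictions?
\item Polynomial-time shadow tomography with $\mathrm{polylog}(m)$ copies was recently obtained in~\cite{Li26}. Can the optimal tracking rate be attained in polynomial time?
\end{itemize}

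\appendix

\section{Proof of the Bound for Estimating a Change}\label{app:change}

In this appendix $x=(\sigma_1,\ldots,\sigma_N)$ is a tuple of states with average $\tau_x$, and the learner holds $\sigma_1\otimes\cdots\otimes\sigma_N$. We first reduce to a known prior.

\begin{lemma}\label{lem:minimax}
Let $\mathcal U$ be a relatively open set of tuples. Let $G(x,o)$ be a real cost that is continuous in $x$, where the output $o$ ranges over a finite set. Suppose that for every finitely supported prior on tuples of positive definite states in $\mathcal U$, some measurement has $\E G\le0$. Then a single measurement has $\E G\le0$ for every $x\in\mathcal U$.
\end{lemma}

\begin{proof}
The POVMs form a compact convex set, and the expected cost is affine in the POVM. By the minimax theorem, one POVM works for any given finite set of positive definite tuples in $\mathcal U$. By compactness, one works for all such tuples. They are dense in $\mathcal U$, and the expected cost is continuous in $x$.
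\end{proof}

To apply the lemma to an estimator, we clip its output to $[-1,1]^m$ and round to multiples of $1/N$. This affects only the constants in the bounds below. From now on $x$ is drawn from a known prior on a finite set $\cX$ of tuples of positive definite states. The learner shuffles the systems by a uniformly random permutation $\pi$ and forgets $\pi$.

\subsection{One measurement}

\begin{lemma}\label{lem:round}
Let $\omega$ be the outcome of a measurement on the first $s$ shuffled systems, and let $h\ge1$ satisfy $s+h\le N/2$. There is a measurement on the next $h$ systems, chosen according to $\omega$, with outcome $y\in\cX$ such that:
\begin{enumerate}[label=(\roman*)]
\item Given $\omega$, the pairs $(x,y)$ and $(y,x)$ have the same law.
\item Let $A_1,\ldots,A_M$, $M\ge2$, be any fixed Hermitian operators with $\|A_c\|\le2$ and $\Tr(\tau_xA_c^2)\le v_c$ for all $x\in\cX$. Put $\nu=h/\log(2M)$ and $\beta_c=\sqrt{v_c/\nu}+1/\nu$. Then for all functions $a_c=a_c(x,\omega)\ge0$,
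\[
\E\sum_ca_c\Tr A_c(\tau_x-\tau_y)\le C\Big(\E\big(\textstyle\sum_ca_c\beta_c\big)^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The measurement.} Condition on $\omega$, and let $p$ be the posterior law of $X=(x,\pi)$. For $0\le t\le h$, let $\varrho_t(X)$ be the joint state of the shuffled systems $s+1,\ldots,s+t$, with $\varrho_0=1$, and let $S_t=\sum_Xp(X)\varrho_t(X)$. Draw $t$ uniformly from $\{0,\ldots,h-1\}$ and measure these systems with
\[
Q_Y=p(Y)\int_0^\infty(S_t+\zeta)^{-1}\varrho_t(Y)(S_t+\zeta)^{-1}\,d\zeta .
\]
These operators are positive semidefinite and sum to $\Id$. Output the first component of $Y=(y,\pi')$. Given $\omega$ and $t$, the probability of $(X,Y)$ is
\[
p(X)p(Y)\int_0^\infty\Tr\big[\varrho_t(X)(S_t+\zeta)^{-1}\varrho_t(Y)(S_t+\zeta)^{-1}\big]\,d\zeta .
\]
This is symmetric, which proves (i). It also depends on $\pi$ and $\pi'$ only through their first $s+t$ values. Let $\sigma^+(X)$ be the state of system $s+t+1$, and let $\tau^+(X)$ be the average state of the last $N-s-t\ge N/2$ systems. Given $\omega,t,x,y$ and the first $s+t$ values of both permutations, the remaining values are uniformly ordered. Hence
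\begin{equation}\label{eq:unused}
\text{the conditional means of $\sigma^+(X)$ and $\sigma^+(Y)$ are $\tau^+(X)$ and $\tau^+(Y)$.}
\end{equation}

To prove (ii), replace $A_c$ by $A_c/\beta_c$ and $a_c$ by $a_c\beta_c$. Now $\|A_c\|\le2\nu$ and $\Tr(\tau_xA_c^2)\le\nu$, and we must prove the bound $C(\E\|a\|_1^2)^{1/2}$.

\emph{Predicting the next system.} Keep $\omega$ fixed. Let $\alpha_1=\E\|a\|_1$ and $\alpha_2=(\E\|a\|_1^2)^{1/2}$, where we may assume $\alpha_1>0$. Define the probability distribution $q(X,c)=p(X)a_c(x,\omega)/\alpha_1$. For $c$ with $q(c)>0$, put
\[
R_t^c=\sum_Xq(X|c)\varrho_t(X),\qquad D_t^c=D(R_t^c\|S_t).
\]
Fix $c$ and $t$, and write $R=R_t^c$ and $S=S_t$. Let $\Pi_z$ be the spectral projection of $A_c$ for the eigenvalue $z$, and define the positive definite operators
\[
R^z=\sum_Xq(X|c)\Tr[\Pi_z\sigma^+(X)]\,\varrho_t(X),\qquad S^z=\sum_Xp(X)\Tr[\Pi_z\sigma^+(X)]\,\varrho_t(X).
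\]
Draw $X$ from $q(\cdot|c)$ and obtain $Y$ by the measurement above. The outcomes of measuring $A_c$ on $\sigma^+(X)$ and on $\sigma^+(Y)$ then have the laws
\[
\mu(z)=\Tr R^z,\qquad \mu'(z)=\int_0^\infty\Tr\big[R(S+\zeta)^{-1}S^z(S+\zeta)^{-1}\big]\,d\zeta .
\]
By data processing, the identity $\sum_zR^z=R$, and~\eqref{eq:lieb},
\[
D_{t+1}^c-D_t^c\ge\sum_zD(R^z\|S^z)-D(R\|S)=\sum_zD\big(R^z\,\big\|\,e^{\log R-\log S+\log S^z}\big)\ge\KL(\mu\|\mu').
\]
We have $D_0^c=0$, and $D_h^c\le\KL(q(\cdot|c)\|p)$ by data processing. If $q_X$ is the marginal of $q$, then Jensen's inequality gives
\[
\sum_cq(c)\KL(q(\cdot|c)\|p)\le\log M+\KL(q_X\|p)\le\log M+2\log(\alpha_2/\alpha_1).
\]
Let $\bar D$ be the average of $\KL(\mu\|\mu')$ over $c\sim q$ and uniform $t$. Telescoping, and using $2\alpha_1\log(\alpha_2/\alpha_1)\le\alpha_2$, we obtain $\alpha_1\bar D\le\alpha_2(\log M+1)/h\le2\alpha_2/\nu$.

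The law $q(\cdot|c)$ reweights $p$ by a function of $x$ alone, and $\tau^+(X)\preceq2\tau_x$. So~\eqref{eq:unused} gives $\sum_zz^2\mu(z)\le2\nu$. Put $\chi=|\sqrt\mu-\sqrt{\mu'}|$. Then $|\mu-\mu'|\le2\chi\sqrt\mu+\chi^2$ and $\sum_z\chi(z)^2\le\KL(\mu\|\mu')$. By Cauchy--Schwarz,
\[
\sum_zz\,(\mu(z)-\mu'(z))\le2\sqrt{2\nu\,\KL(\mu\|\mu')}+2\nu\,\KL(\mu\|\mu').
\]
Averaging over $c$ and $t$ and multiplying by $\alpha_1$ yields
\[
\E\sum_ca_c\Tr A_c\big(\sigma^+(X)-\sigma^+(Y)\big)\le2\alpha_1\sqrt{2\nu\bar D}+2\nu\alpha_1\bar D\le8\alpha_2 .
\]
By~\eqref{eq:unused} we may replace $\sigma^+$ by $\tau^+$ here. After averaging over $\omega$, the right side is at most $8(\E\|a\|_1^2)^{1/2}$.

\emph{Returning to the full average.} Unconditionally, given $x$ and $t$, the state $\tau^+(X)$ is the average over a uniform subset of at least $N/2\ge h$ systems. The numbers $\Tr A_c\sigma_i$ have absolute value at most $2\nu$ and mean square at most $\nu$. Bernstein's inequality holds for sampling without replacement by~\cite[Theorem 4]{Hoe63}, and gives
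\[
\Pr\Big[\max_c|\Tr A_c(\tau^+(X)-\tau_x)|>u\Big]\le2M\exp\Big(-\frac{u^2\log(2M)}{2+3u}\Big).
\]
The maximum therefore has second moment at most $C$. The same is true for $Y$, since $(Y,t)$ has the law of $(X,t)$. By Cauchy--Schwarz, replacing $\tau^+(X),\tau^+(Y)$ by $\tau_x,\tau_y$ costs at most $C(\E\|a\|_1^2)^{1/2}$.
\end{proof}

\subsection{From bias to uniform error}\label{app:prox}

Let $g(x)\in[-1,1]^m$ be the vector of expectation values in $\tau_x$ of $m$ observables of norm at most one. Put
\[
\varepsilon=\sqrt{L/N},\qquad i_*=\lceil\log_2(mN)\rceil,\qquad h_i=\lfloor N/(4i^2)\rfloor ,
\]
and assume $i_*\varepsilon\le1/2$. Then $h_i\ge N/(8i^2)$ for $1\le i\le i_*$, and $\sum_ih_i\le N/2$. Let $V$ be a real $m\times m$ matrix with $VV^\top\succeq\Id/2$ whose rows have Euclidean norm at most one.

The estimator runs through the stages $i=i_*,\ldots,1$ and maintains a center $\bar u_i\in\R^m$, starting from $\bar u_{i_*}=0$. Given $\bar u_i$, for $0\le i\le i_*$, let $u_i(x)$ be the minimizer of
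\begin{equation}\label{eq:prox}
\|g(x)-Vu\|_\infty^2+2^{-i}\|u-\bar u_i\|_2^2 ,
\end{equation}
and let $\Phi_i$ be the expected minimum value. In stage $i$, apply Lemma~\ref{lem:round} to the next $h_i$ systems, with $\omega$ the list of earlier outcomes. If the outcome is $y$, set $\bar u_{i-1}=u_i(y)$. The final output is $V\bar u_0$.

Let $e_i(x)=g(x)-Vu_i(x)$. By optimality in~\eqref{eq:prox}, there is a subgradient $a_i(x)$ of $\frac12\|\cdot\|_\infty^2$ at $e_i(x)$ with $V^\top a_i(x)=2^{-i}(u_i(x)-\bar u_i)$. Every such subgradient has $\|a_i(x)\|_1=\|e_i(x)\|_\infty$, so
\begin{equation}\label{eq:dual}
\E\|a_i(x)\|_1^2\le\Phi_i,\qquad \E\|V^\top a_i(x)\|_2^2\le2^{-i}\Phi_i .
\end{equation}
We say that stage $i$ has \emph{bias at most $b_i$} if $\E\langle a_i(x),g(x)-g(y)\rangle\le b_i\sqrt{\Phi_i}$. Apply Lemma~\ref{lem:round} to the $m$ observables and their negatives, with $v_c=1$ and with the positive and negative parts of $a_i$ as weights. This shows that
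\begin{equation}\label{eq:plain}
\text{stage $i$ has bias at most } Ci\varepsilon .
\end{equation}

\begin{lemma}\label{lem:recursion}
If every stage $i$ has bias at most $b_i$, then $(\E\|V\bar u_0-g(x)\|_\infty^2)^{1/2}\le2/\sqrt N+3\sum_ib_i$.
\end{lemma}

\begin{proof}
Subgradients are monotone, so $\langle a_i(x)-a_i(y),e_i(x)-e_i(y)\rangle\ge0$. Adding the formula for $V^\top a_i$ gives
\[
\langle a_i(x)-a_i(y),g(x)-g(y)\rangle\ge2^{-i}\|u_i(x)-u_i(y)\|_2^2 .
\]
By Lemma~\ref{lem:round}(i), the left side has expectation $2\E\langle a_i(x),g(x)-g(y)\rangle\le2b_i\sqrt{\Phi_i}$. Now use $u_i(x)$ as a candidate in the next minimization, whose center is $u_i(y)$:
\[
\Phi_{i-1}\le\E\|e_i(x)\|_\infty^2+2^{1-i}\,\E\|u_i(x)-u_i(y)\|_2^2\le\Phi_i+4b_i\sqrt{\Phi_i}.
\]
Thus $\sqrt{\Phi_{i-1}}\le\sqrt{\Phi_i}+2b_i$. The candidate $u=V^{-1}g(x)$ shows that $\Phi_{i_*}\le2^{-i_*}\cdot2m\le2/N$. Finally, $\|g(x)-V\bar u_0\|_\infty\le\|e_0(x)\|_\infty+\|u_0(x)-\bar u_0\|_2$, so the mean squared error is at most $2\Phi_0$.
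\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
If $i_*\varepsilon>1/2$, the output $0$ satisfies the bound. Otherwise take $V=\Id$. By~\eqref{eq:plain} and Lemma~\ref{lem:recursion}, the mean squared error is at most $Ci_*^4\varepsilon^2$ for every prior. Apply Lemma~\ref{lem:minimax}.
\end{proof}

\subsection{Signals of small nuclear norm}

Now let every system carry one extra label qubit. Let $\tau'_x$ be the partial trace of $\tau_x$ over the label, and let $\delta_x$ be the partial trace of $\tau_x(\Id\otimes Z)$. The observables $O_j\otimes Z$ have expectation vector $g(x)=f(\delta_x)$.

The \emph{moments} of a state are its expectation values for the Hermitian parts of all products of two or four of the $O_j$. Fix a known $n$-qubit state $\hat\tau$, and put $\kappa=\lceil i_*^{10}/\eta^2\rceil^{-2}$. Call $x$ \emph{admissible} if every moment of $\tau'_x$ differs from that of $\hat\tau$ by less than $\kappa$.

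\begin{lemma}\label{lem:small}
Let $\eta$ and $N$ be as in Theorem~\ref{thm:change}. For every $\hat\tau$ there is a measurement whose output $\hat g\in[-1,1]^m$ satisfies, for all admissible $x$,
\[
\E\|\hat g-f(\delta_x)\|_\infty^2\le C\big(\eta^2\|\delta_x\|_1^2+\log^4(1/\eta)\,\varepsilon^2\big).
\]
\end{lemma}

\begin{proof}
The assumption on $N$ gives $i_*\varepsilon\le1/2$ and $i_*^{14}\varepsilon\le C\eta^2$. By Lemma~\ref{lem:minimax} it suffices to treat a prior on admissible tuples, with $\bar r^2=\E\|\delta_x\|_1^2$ in place of $\|\delta_x\|_1^2$.

The matrix $\Gamma_{jk}=\mathrm{Re}\Tr(\hat\tau O_jO_k)$ is positive semidefinite, with diagonal entries at most one. Run the estimator of Appendix~\ref{app:prox} with $V=((\Gamma+\Id)/2)^{1/2}$. Then
\begin{equation}\label{eq:variance}
\Tr(\hat\tau O_a^2)=a^\top\Gamma a\le2\|V^\top a\|_2^2\qquad\text{for all }a\in\R^m .
\end{equation}
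We improve on~\eqref{eq:plain}. Fix a stage $i$, and put $\theta=\eta/i^2$ and $\ell=\lceil i^{10}/\eta^2\rceil$. Note that $\kappa\le\ell^{-2}$.

\emph{A list of observables with small variance.} Let $c$ range over the $M=(2m)^\ell$ tuples of $\ell$ signed indices, and let $H_c$ be the average of the corresponding observables $\pm O_j$. Let $a^c$ minimize
\[
\Psi_c(a')=\theta^{-2}\Tr\big[\hat\tau(H_c-O_{a'})^4\big]+\Tr\big[\hat\tau O_{a'}^2\big]\qquad\text{over }\|a'\|_1\le1 .
\]
Let $G_c$ be obtained from $H_c-O_{a^c}$ by clipping its eigenvalues to $[-\theta,\theta]$, and put $B_c=H_c-G_c$. These operators do not depend on $x$ or on earlier outcomes. They satisfy $\|G_c\|\le\theta$ and $\|B_c\|\le2$.

Write $B_c=(H_c-O_{a^c}-G_c)+O_{a^c}$. Since $(|z|-\theta)_+^2\le z^4/\theta^2$ for real $z$, we have
\[
B_c^2\preceq2\theta^{-2}(H_c-O_{a^c})^4+2O_{a^c}^2 .
\]
The coefficients of $H_c-O_{a^c}$ have $\ell_1$ norm at most two. Expanding in moments, every admissible $x$ therefore satisfies
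\[
\Tr(\tau'_xB_c^2)\le v_c:=2\Psi_c(a^c)+34\kappa/\theta^2 .
\]

\emph{Sampling the certificate.} Let $a\ne0$ and $\alpha=\|a\|_1$. Draw the $\ell$ entries of $c$ independently, choosing the index $j$ with the sign of $a_j$ with probability $|a_j|/\alpha$. Then $\E_cH_c=O_{a/\alpha}$.

The operator $H_c-O_{a/\alpha}$ is an average of $\ell$ independent centered operators of norm at most two. In the expansion of its fourth power, a term in which some summand occurs exactly once has mean zero, whatever the order of the factors. At most $3\ell^2$ terms remain, so $\E_c\Tr[\hat\tau(H_c-O_{a/\alpha})^4]\le48/\ell^2$. Since $\Psi_c(a^c)\le\Psi_c(a/\alpha)$, inequality~\eqref{eq:variance} gives
\begin{equation}\label{eq:meanv}
\alpha^2\,\E_cv_c\le C\Big(\frac{\alpha^2}{\ell^2\theta^2}+\|V^\top a\|_2^2\Big).
\end{equation}
Moreover, $H_c=G_c+B_c$ gives
\[
\langle a,g(x)-g(y)\rangle=\alpha\,\E_c\Tr H_c(\delta_x-\delta_y)\le\alpha\theta\big(\|\delta_x\|_1+\|\delta_y\|_1\big)+\alpha\,\E_c\Tr\big[(B_c\otimes Z)(\tau_x-\tau_y)\big].
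\]

\emph{The bias of the stage.} Take $a=a_i(x)$; the case $a=0$ contributes nothing. By~\eqref{eq:dual}, and because $y$ has the law of $x$, the first term on the right has expectation at most $2\theta\bar r\sqrt{\Phi_i}$.

For the second term, apply Lemma~\ref{lem:round} to the operators $B_c\otimes Z$, with weights $\alpha\Pr[c]$. This is allowed because the measurement in that lemma does not depend on the list. Here $1/\nu=\log(2M)/h_i\le C\ell i^2\varepsilon^2$. By Jensen's inequality, \eqref{eq:meanv} and~\eqref{eq:dual}, stage $i$ has bias at most
\[
C\Big(\theta\bar r+\Big(\frac1{\ell\theta}+2^{-i/2}\Big)\sqrt\ell\,i\varepsilon+\ell i^2\varepsilon^2\Big)\le C\Big(\frac{\eta\bar r+\varepsilon}{i^2}+\frac{2^{-i/2}i^6\varepsilon}{\eta}\Big).
\]
The last step uses the definitions of $\theta$ and $\ell$, and $i^{14}\varepsilon\le C\eta^2$.

For $i>4\log_2(1/\eta)$ we have $2^{-i/2}/\eta\le2^{-i/4}$, so these biases sum to at most $C(\eta\bar r+\varepsilon)$. By~\eqref{eq:plain}, the biases of the remaining stages sum to at most $C\log^2(1/\eta)\,\varepsilon$. Lemma~\ref{lem:recursion} completes the proof.
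\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
Form two batches of $N$ copies, each made of one sample for $I$ and one for $J$. Apply Lemma~\ref{lem:crude} to the first batch to estimate its $m^2+m^4$ moments. Let $\hat\tau$ be a state whose moments are closest to these estimates in the maximum norm. Its moment error for the first batch is at most twice that of the estimates.

In the second batch, attach the label $|0\rangle$ to the copies from $I$ and $|1\rangle$ to those from $J$, and call the resulting tuple $x$. Apply~\eqref{eq:fair} to the moments. It shows that the largest difference between the moments of the two batches has mean square at most $CL/N$. By Markov's inequality, $x$ fails to be admissible with probability at most
\[
\frac{C\log^5(2mN)}{N\kappa^2}\le\frac{C\log^{45}(2mN)}{\eta^8N}\le\frac C{\sqrt N}.
\]

Given the samples and $\hat\tau$, the second batch is a fixed product state. Apply Lemma~\ref{lem:small} to it, and output $\hat\Delta=2\hat g$. The operator $2\delta_x$ is the difference between the average states of its two samples. Hence $\|2\delta_x\|_1\le r$, and $\E\|2f(\delta_x)-(F_I-F_J)\|_\infty\le C\varepsilon$ by~\eqref{eq:fair}. When $x$ is admissible, Lemma~\ref{lem:small} bounds the conditional mean of $\|\hat\Delta-2f(\delta_x)\|_\infty$ by $C(\eta r+\log^2(1/\eta)\varepsilon)$. Otherwise this error is at most $4$, which contributes at most $C/\sqrt N\le C\varepsilon$.
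\end{proof}

\section{Proof of the Tracking Bound}\label{app:window}

We prove Theorem~\ref{thm:window}. Since $\Lambda=L+\log w$ and $w\ge C_0L^{200}$, we can make $w/\Lambda^{200}$ larger than any given constant by the choice of $C_0$. In particular $s_k\ge w/(32(k+1)^2)$ for all $k\le K$.

At level $k$ we apply Theorem~\ref{thm:change} with $N=N_k:=2^{k+2}s_k\ge2^kw/(8(k+1)^2)$. Its hypothesis holds, because $N_k\ge w/18$, while $\log(2mN_k)\le C\Lambda$ and $1/\eta_k\le C\Lambda^6$ give $\eta_k^{-16}\log^{90}(2mN_k)\le C\Lambda^{186}$.

The first level-$0$ block costs at most $w$. For $t\in I_{0,i+1}$, the distance $\|f(\rho_t)-F_{I_{0,i}}\|_\infty$ is at most the path length inside $I_{0,i}\cup I_{0,i+1}$. These distances sum to at most $2w\cP$.

It remains to bound the errors $\|\hat F_{I_{0,i}}-F_{I_{0,i}}\|_\infty$. Each is at most the sum of the errors made at the blocks on the chain of parents from $I_{0,i}$ to a root. A level-$k$ block lies on at most $2^k$ chains, so its error is charged in at most $2^kw$ rounds. At most $T/(2^kw)$ level-$k$ blocks are completed.

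\emph{Blocks with a parent.} The block $I_{k,i}$ and its parent lie within the level-$k$ blocks with indices $i-2$, $i-1$ and $i$. Let $r_{k,i}$ be the path length inside their union, so that $\sum_ir_{k,i}\le3\cP$. By Theorem~\ref{thm:change}, the expected total charge at level $k$ is at most
\[
C\Big(2^kw\,\eta_k\cP+T\log^2(1/\eta_k)\sqrt{L/N_k}\Big)\le C\Big(\frac{w\cP}{(k+2)^2}+\frac{(k+1)^3}{2^{k/2}}\,T\sqrt{L/w}\Big).
\]
The sum over $k$ is at most $C(w\cP+T\sqrt{L/w})$.

\emph{Roots.} By Lemma~\ref{lem:crude} and~\eqref{eq:fair}, a root at level $k$ has expected error at most $C\Lambda^2(k+1)2^{-k/2}\sqrt{L/w}$. For $k=K$ this is at most $C\sqrt{L/w}$, since $2^{K/2}\ge\Lambda^{5/2}$. These roots are thus charged at most $CT\sqrt{L/w}$ in total. Every level $k<K$ has one root, and together these are charged at most
\[
C\sum_{k<K}2^kw\,\Lambda^2(k+1)2^{-k/2}\sqrt{L/w}\le C\Lambda^6\sqrt w\le Cw .
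\]
Adding all the contributions proves the theorem.\qed

\section{Other Proofs}\label{app:other}

\subsection{Proof of Lemma~\ref{lem:probe}}

We first show how to find a nearly worst coordinate. In the setting of Appendix~\ref{app:change}, let $g(x)=f(\tau_x)$, and let $a(x)$ be a signed standard basis vector with $\langle a(x),g(x)-p\rangle=\|g(x)-p\|_\infty$. Apply Lemma~\ref{lem:round} with $s=0$ and $h=\lfloor N/2\rfloor$ to the list $\pm O_j$, and output $a(y)$. By parts (i) and (ii),
\[
\E\langle a(y),g(x)-p\rangle=\E\langle a(x),g(y)-p\rangle\ge\E\|g(x)-p\|_\infty-C\sqrt{L/N}.
\]
By Lemma~\ref{lem:minimax}, one measurement gives this guarantee for every input.

Now split the $N$ systems at random into two halves, with mean vectors $g_1$ and $g_2$. The quantity $\Delta=\|g_1-f(\tau)\|_\infty=\|g_2-f(\tau)\|_\infty$ has $\E\Delta^2\le8L/N$ by~\eqref{eq:fair}. Apply the measurement above, for $N/2$ systems, to the first half to obtain $a$. Measure $O_a$ on every system of the second half, and let $\xi'$ be the average outcome minus $\langle a,p\rangle$.

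Given the split and $a$, the variable $\xi'$ has mean $\langle a,g_2-p\rangle$ and variance at most $2/N$. Therefore
\[
d-3\E\Delta-C\sqrt{L/N}\le\E\xi'\le d+\E\Delta,\qquad \E\xi'^2\le2d^2+2\E\Delta^2+2/N .
\]
Also $\xi'\le2$. The output $\xi=\xi'-\sqrt{8L/N}$ has the stated properties.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Over any set of pairs, the losses on the odd and the even rounds differ by at most $\cP$. An unpaired final round costs at most $2$. It thus suffices to bound the loss on the even rounds.

For a completed block $B$ of $w$ pairs, let $\lambda_B$ be this loss, $\cP_B$ the path length inside $B$, and $\xi_B$ the amount added to a counter. Condition on the past and on the chosen $j$. The tests on different pieces are independent. For each piece, $w'd$ is at most the loss on that piece, and it is at least that loss minus $w'$ times the path length of the piece. Lemma~\ref{lem:probe} therefore gives
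\begin{equation}\label{eq:block}
\lambda_B-w'\cP_B-Cw\sqrt{L/w'}\le\E\xi_B\le\lambda_B,\qquad \mathrm{Var}(\xi_B)\le C(w\lambda_B+wL).
\end{equation}

Let $w_*$ be the largest power of two not exceeding $\max\{w_{\min},(T/\cP)^{2/3}L^{1/3}\}$. It is at most the initial window, and $w_*\cP+R_{w_*}\le C(T^{2/3}(\cP L)^{1/3}+\cP L^{200})$. We bound the expected loss by $C(w_*\cP+R_{w_*})$.

\emph{Epochs with $w=2^jw_*$ and $j\ge1$.} Here $w\le T^{2/3}L^{1/3}$, so $w\le R_w$. Since $\xi_B\le2w$, the counter $W_j$ never exceeds $(A+2)R_w$. Whether a block belongs to the epoch is decided by earlier blocks. The lower bound in~\eqref{eq:block}, with $w'=w_*$, thus gives
\[
\pi_j\,\E\sum_{B\text{ in the epoch}}\Big(\lambda_B-w_*\cP_B-Cw\sqrt{L/w_*}\Big)\le(A+2)R_w .
\]
We have $R_w/\pi_j\le C2^{-j/4}R_{w_*}$, and the blocks of different epochs are disjoint. Summing over $j$ bounds the expected loss of these epochs by $C(R_{w_*}+w_*\cP)$. An incomplete final block adds at most $2w\le2R_{w_*}$.

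\emph{Epochs with $w\le w_*$.} Condition on the start of the epoch, and imagine that it runs until time $T$ without stopping. By Theorem~\ref{thm:window}, its expected loss is at most $C(w\cP+R_w)$.

Suppose that $w>w_{\min}$. Then $w\le(T/\cP)^{2/3}L^{1/3}$, so $w\le w\cP\le R_w$ and the expected loss is at most $CR_w$. Let $M_j$ be the martingale obtained from $W_j$ by centering each added term, conditionally on the past and on the choice of $j$. By~\eqref{eq:block}, at all times $W_j\le\sum_B\lambda_B+M_j$, and the final values satisfy
\[
\sum_j\E M_j^2\le C(wR_w+TL)\le CR_w^2 .
\]
Here we used $w\le T$, which holds if any block is completed. By Markov's inequality and Kolmogorov's maximal inequality, some counter exceeds $AR_w$ with probability at most $C/A$, where $C$ does not depend on $A$. Choose $A$ so that this probability is at most $1/4$.

The epoch with $w=2^{-i}w_*$ is then reached with probability at most $4^{-i}$. Its conditional expected loss is at most $C(w_*\cP+2^{i/2}R_{w_*})$. Summing over $i\ge0$ finishes the proof.\qed

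\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\epsilon=(\cP L/T)^{1/3}/3\le1/3$ and $w=\lfloor L/(4\epsilon^2)\rfloor\ge L/(8\epsilon^2)$. Cut time into blocks of length $w$. In each block use the state $\rho=(\Id\pm\epsilon O_j)/2^n$, with the sign and the index $j$ chosen uniformly and independently of the other blocks. The path length is at most $2\epsilon T/w\le16\epsilon^3T/L\le\cP$.

Each of these states satisfies $D(\rho\,\|\,\Id/2^n)\le\epsilon^2$. By Holevo's bound, the prediction in any round has mutual information at most $w\epsilon^2\le L/4$ with the current sign and index. The $2m=e^L$ possible vectors $f(\rho)$ are at distance at least $\epsilon$ from one another. By Fano's inequality, the prediction has error at least $\epsilon/2$ with probability at least $1-(L/4+\log2)/L\ge1/4$. The expected loss is therefore at least $T\epsilon/8$, and some fixed sequence attains this bound.\qed

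\end{document}
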